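\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\QS}{\mathcal Q}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Ks}{\mathcal K}
\newcommand{\Ss}{\mathcal S}
\newcommand{\ran}{\operatorname{range}}

\begin{document}
\title{Compression of quasiseparable matrices to band shape by unitary similarity, with an error bound independent of the size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far rank structure alone, with no Hermitian or unitary property, allows a matrix to be compressed to band shape by a unitary similarity. Let $A$ be an $n\times n$ quasiseparable matrix of order $r$. For fixed $r\geq1$, an exact reduction to bandwidth $O(n/\log n)$ always exists, and this order is necessary for almost all choices of the generators. If a perturbation is allowed, the dependence on $n$ disappears: up to a relative error $O(r/\log\log b)$ in the spectral norm, $A$ is unitarily similar to a direct sum of blocks of size at most $b$. For fixed $r\geq2$ this rate is optimal in the worst case over all sizes, even if arbitrary matrices of bandwidth $b$ are accepted in place of block diagonal ones. As a consequence, up to a prescribed backward error, every quasiseparable contraction of order $r$ has a Schur form assembled from a finite list of blocks that does not depend on $n$.
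\end{abstract}

\noindent{\small{\bf Keywords} rank--structured matrices, quasiseparable matrices, unitary similarity, band reduction, generalized Lanczos process, Berg's technique. {\bf MSC} 65F15, 15A21, 47A58}

\section{Introduction}

In \cite{BDG}, Bevilacqua, Del Corso and Gemignani study the reduction of unitary rank--structured matrices to a banded, CMV-like shape. Their motivation applies well beyond the unitary case. A rank--structured matrix depends on few parameters, but these are generators rather than entries, and they are delicate to update. Eigenvalue computations would be simpler if a unitary similarity could turn the rank structure into a narrow band.

Such a reduction is known for Hermitian matrices, for unitary matrices \cite{BE,CMV}, for normal matrices with spectrum on a curve of low degree \cite{EI}, and for low rank corrections of these \cite{IE,BDG2,GR}. In each case the band is produced by polynomial relations between $A$ and $A^H$, valid exactly or up to low rank. A rank structure in the input serves only to lower the cost. For an arbitrary matrix the corresponding process gives a block tridiagonal form whose blocks may grow geometrically \cite{PPW}.

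Here we ask what the rank structure gives by itself. We consider the class $\QS(n,r)$ of $n\times n$ quasiseparable matrices of order at most $r$ \cite{EG}, with no further assumption, and we find the order of the best possible bandwidth for both exact and approximate reduction.

For exact reduction the answer is negative. Bandwidth $14n/\log_2(n/r)$ can always be reached when $r\le n/2$, but already for $r=1$ almost all generators give a matrix which requires bandwidth at least $(n-1)/(8\lceil\log_2n\rceil)$.

Our main result is that the growth with $n$ disappears under a perturbation of any fixed size. Let $\beta_b(A)$ be the distance, in the spectral norm, from $A$ to the matrices unitarily similar to a matrix of bandwidth $b$. Let $\gamma_b(A)\geq\beta_b(A)$ be the distance to the matrices unitarily similar to a direct sum of blocks of size at most $b$. We prove that, for $r\geq2$ and $b\geq16$,
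\begin{equation}\label{main}
\frac{c}{\log\log b}\ \leq\ \sup\beta_b(A)\ \leq\ \sup\gamma_b(A)\ \leq\ \frac{402\,r}{\log\log b},
\end{equation}
where $c>0$ is an absolute constant and the suprema are over all $n$ and all $A\in\QS(n,r)$ with $\|A\|\leq1$. The upper bound also holds for $r=1$. Thus, for fixed $r\ge2$, the worst-case bandwidth needed for a small relative error $\varepsilon$ is $\exp\exp\Theta(1/\varepsilon)$. The lower bounds concern band shapes and do not exclude other sparsity patterns.

No estimate like \eqref{main} holds for general matrices. Herrero and Szarek \cite{HS} found contractions of arbitrarily large size at a fixed positive distance from all unitarily reducible matrices. For quasidiagonal operators, Brown \cite{Br1} characterized a related approximation property by the exactness of the generated $C^*$-algebra. That criterion supplies no rate and does not say whether quasiseparable matrices qualify.

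The closest antecedent of our proof is Berg's gradual exchange of similar stretches of a weighted shift \cite{Berg}, which is applied to band operators in \cite{Br2}. Lemmas \ref{exchange} and \ref{chain} below are versions of this technique. It does not apply directly to a quasiseparable matrix, whose entries need not decay away from the diagonal and whose generators may persist over many different length scales. The new step, Lemma \ref{peel}, removes the most persistent generator direction on suitable intervals at a small cost in norm. This leads to an induction with at most $2r$ stages.

Section 2 treats the exact reduction. Section 3 constructs the approximate reduction and derives its consequence for the Schur form. Section 4 proves the lower bound in \eqref{main}, and Section 5 lists the questions that remain open.

\section{Exact reduction to band shape}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, a contraction is a matrix of norm at most one, and $\log$ is the natural logarithm. All spaces are finite dimensional.

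\begin{definition}
A matrix $A\in\C^{n\times n}$ belongs to $\QS(n,r)$ if $A(1:j,j+1:n)$ and $A(j+1:n,1:j)$ have rank at most $r$ for $1\leq j<n$. It has {\it bandwidth $b$} if $A(i,j)=0$ whenever $|i-j|>b$.
\end{definition}

By \cite{EG}, the elements of $\QS(n,r)$ are exactly the matrices with arbitrary diagonal and with
\begin{equation}\label{gen}
A(i,j)=p_i^Ta_{i-1}\cdots a_{j+1}q_j,\qquad A(j,i)=\tilde p_i^T\tilde a_{i-1}\cdots\tilde a_{j+1}\tilde q_j\qquad(i>j),
\end{equation}
where $p_i,q_i,\tilde p_i,\tilde q_i\in\C^r$ and $a_i,\tilde a_i\in\C^{r\times r}$. We collect these generators and the diagonal in a vector $\xi$ and write $A=\Phi(\xi)$. The map $\Phi$ is polynomial with real coefficients.

Both of our reductions use the generalized Lanczos process \cite{EI}. Given an operator $X$ on $\Hs$ and a starting subspace $\Ks_0$ of dimension at most $k$, set
\[
\Ks_{j+1}=\Ks_j+X\Ks_j+X^H\Ks_j,\qquad\Lambda_0=\Ks_0,\qquad\Lambda_{j+1}=\Ks_{j+1}\ominus\Ks_j.
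\]
We call $\Lambda_j$ the $j$th {\it layer}. Since $\Ks_{j+1}=\Ks_j+X\Lambda_j+X^H\Lambda_j$, we have $\dim\Lambda_j\leq k2^j$. Since $X$ and $X^H$ both map $\Ks_j$ into $\Ks_{j+1}$, the operator $X$ is block tridiagonal with respect to
\begin{equation}\label{layers}
\Hs=\Lambda_0\oplus\cdots\oplus\Lambda_j\oplus\Ks_j^\perp
\end{equation}
for every $j$. Blocks of size zero are allowed here and below.

The exact reduction runs this process for a different number of steps on each of several intervals. The idea is adapted from the bandwidth bound for graphs with small separators in \cite{BPTW}.

\begin{thm}\label{exactup}
If $1\leq r\leq n/2$, every $A\in\QS(n,r)$ is unitarily similar to a matrix of bandwidth at most $14n/\log_2(n/r)$.
\end{thm}
\begin{proof}
Put $y=n/r$ and $t=\lceil\frac12\log_2y\rceil$. Split $\{1,\ldots,n\}$ into $t$ intervals of length at most $\lceil n/t\rceil$. Denote their coordinate subspaces by $\Hs_s$, the projections onto these by $\Pi_s$, and the diagonal blocks of $A$ by $A_s$, $1\le s\le t$. Let $F=A-\bigoplus_sA_s$. The subspace $\ran(\Pi_sF)+\ran(\Pi_sF^H)$ has dimension at most $4r$. Start the Lanczos process for $A_s$ from it, obtaining spaces $\Ks_{s,j}$ and layers $\Lambda_{s,j}$, and set
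\[
\mathcal G_0=\bigoplus_{s\geq1}\Lambda_{s,0},\qquad
\mathcal G_j=(\Hs_j\ominus\Ks_{j,j-1})\oplus\bigoplus_{s>j}\Lambda_{s,j}\quad(1\leq j\leq t).
\]
By \eqref{layers} these spaces form an orthogonal decomposition of $\C^n$ in which $\bigoplus_sA_s$ is block tridiagonal. So is $A$, because $F$ and $F^H$ have range in $\mathcal G_0$. Finally, $(t-j)2^j\leq2^{t-1}\leq\sqrt y$ gives
\[
\dim\mathcal G_j\leq\frac nt+1+\frac{4n}{\sqrt y}\leq\frac{7n}{\log_2y},
\]
where we used $\log_2y\leq1.1\sqrt y$ and $\log_2y\leq0.6\,n$. The bandwidth is less than twice the largest block size.
\end{proof}

The matching lower bound rests on a pair of matrices which generates the full matrix algebra in logarithmic degree. Generic unstructured pairs have this property \cite{KS}. We need a quasiseparable pair.

\begin{lem}\label{pair}
Let $n\geq2$ and $\ell=\lceil\log_2n\rceil$. There are $X,Y\in\QS(n,1)$ such that every $n\times n$ matrix is a noncommutative polynomial in $X,Y$ of degree at most $8\ell$.
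\end{lem}
\begin{proof}
Indices are taken modulo $n$. Since $n\leq2^\ell$, there is a cyclic binary sequence $\sigma_1,\ldots,\sigma_n$ whose $n$ windows of length $\ell$ are distinct \cite{Lem}. It contains a zero, and its runs of ones have length at most $\ell$. Let $D_1=\operatorname{diag}(\sigma_i)$, $D_0=I-D_1$ and $u=\sum_{\sigma_i=0}e_i$, and define
\[
Xe_i=e_{i+1},\qquad Y=D_1+2uu^T/\|u\|^2.
\]
Both matrices lie in $\QS(n,1)$. As $D_1u=0$, we have $D_1=Y(2I-Y)$ and $uu^T=\|u\|^2Y(Y-I)/2$. If $\sigma_i=0$, the distinctness of the windows gives
\[
(D_{\sigma_{i+\ell-1}}X)\cdots(D_{\sigma_{i+1}}X)u=e_{i+\ell-1},\qquad
u^T(XD_{\sigma_{i-1}})\cdots(XD_{\sigma_{i-\ell+1}})=e_{i-\ell+1}^T.
\]
At most $\ell$ further factors $X$ reach any other coordinate vector. Hence every $e_j$ is of the form $p(X,Y)u$, and every $e_j^T$ is of the form $u^Tq(X,Y)$, with degrees at most $4\ell-3$. Every matrix $e_ie_j^T$ therefore has degree at most $2(4\ell-3)+2$.
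\end{proof}

\begin{thm}\label{exactlow}
Let $n\geq2$ and $r\geq1$. For all generators $\xi$ outside a set of Lebesgue measure zero, $\Phi(\xi)$ is not unitarily similar to any matrix of bandwidth $b<(n-1)/(8\lceil\log_2n\rceil)$.
\end{thm}
\begin{proof}
Fix such a $b$. Let $\mathcal Z$ be the set of pairs $(X,Y)$ for which some complete flag $\mathcal F_1\subset\cdots\subset\mathcal F_n=\C^n$ satisfies $X\mathcal F_j+Y\mathcal F_j\subseteq\mathcal F_{j+b}$ for all $j\le n-b$. These conditions are algebraic and the flag variety is projective, so $\mathcal Z$ is Zariski closed. The pair of Lemma \ref{pair} is not in $\mathcal Z$, since otherwise every matrix would map $\mathcal F_1$ into $\mathcal F_{1+8\ell b}\neq\C^n$.

Choose a polynomial $\psi$ which vanishes on $\mathcal Z$ but not at this pair. Then $G(\xi,\zeta)=\psi(\Phi(\xi),\Phi(\zeta)^T)$ is a nonzero polynomial. Consequently $G(\xi,\bar\xi)$ is a nonzero polynomial in the real and imaginary parts of $\xi$, and its zero set has measure zero. If $A=\Phi(\xi)$ and $Q^HAQ$ has bandwidth $b$ with $Q$ unitary, the flag spanned by the columns of $Q$ shows that $(A,A^H)\in\mathcal Z$. Thus $G(\xi,\bar\xi)=0$.
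\end{proof}

\section{Approximate reduction to block diagonal shape}

\begin{definition}
An operator is {\it $b$-split} if its space is an orthogonal sum of invariant subspaces of dimension at most $b$.
\end{definition}

The quantity $\gamma_b(A)$ of the introduction is the distance from $A$ to the $b$-split operators. It is homogeneous and invariant under unitary similarity.

Fix integers $k\geq1$ and $L\geq2$, and put $\delta=1/(kL)$. A {\it system} is a pair $(X,V)$ of contractions $X\colon\Hs\to\Hs$ and $V\colon\C^k\to\Hs$. Run $L$ Lanczos steps for $X$ from $\Ks_0=\ran V$ and choose an orthonormal basis in each layer. This gives an isometry $J\colon\C^d\to\Hs$ with range $\Ks_L$, where $d\leq d_*=k2^{L+1}$.

The unit ball of a real normed space of dimension $m$ can be partitioned into at most $(1+4/\delta)^m\le(5kL)^m$ sets of diameter at most $\delta$, by the usual volume estimate. Fix such partitions for the $d\times d$ and the $d\times k$ contractions. The {\it type} of a system records the dimensions of $\Lambda_0,\ldots,\Lambda_L$ and the two sets containing $J^HXJ$ and $J^HV$. There are at most $(d_*+1)^{L+1}\leq2^{d_*^2}$ lists of dimensions, and the two matrices have at most $4d_*^2$ real parameters. The number of types is therefore at most
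\begin{equation}\label{tau}
\tau=(5kL)^{5d_*^2}=(5kL)^{20k^24^L}.
\end{equation}
This bound does not involve $\dim\Hs$. Systems of equal type can be mixed by a unitary matrix that changes slowly from one layer to the next.

\begin{lem}\label{exchange}
Let $(X_i,V_i)$, $1\leq i\leq m$, be systems, and put $X=\bigoplus X_i$ and $V=\bigoplus V_i$. Let $\Omega\in\C^{m\times m}$ be unitary, with $\Omega(i,j)=0$ whenever systems $i$ and $j$ have different types. There is a unitary $W$, equal to the identity on the orthogonal complement of the sum of the spaces $\Ks_L$ of the systems, such that
\[
\|WXW^H-X\|\leq9/L,\qquad\|WV-V(\Omega\otimes I_k)\|\leq2\delta.
\]
\end{lem}
\begin{proof}
By taking direct sums we may assume that there is only one type. Write $\Omega=\exp(\mathrm i\Theta)$ with $\Theta$ Hermitian and $\|\Theta\|\leq\pi$. Let $J=\bigoplus J_i$, and let $E_j$ be the coordinate projection of $\C^d$ corresponding to the $j$th layer. Define
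\[
\Omega_j=\exp\bigl(\mathrm i(1-j/L)\Theta\bigr),\qquad Z=\sum_{j=0}^L\Omega_j\otimes E_j,\qquad W=I+J(Z-I)J^H.
\]
Then $W$ is unitary. Since $\Omega_L=I$, both $W-I$ and its adjoint have range in the layers $0,\ldots,L-1$, which $X$ and $X^H$ map into $\ran J$. It follows that
\[
WX-XW=J(ZT-TZ)J^H,\qquad T=\bigoplus T_i,\quad T_i=J_i^HX_iJ_i.
\]
Replacing $T$ with $I_m\otimes T_1$ changes the commutator by at most $2\delta$. As $T_1$ is block tridiagonal, the commutator becomes
\[
\sum_{|j-l|=1}(\Omega_j-\Omega_l)\otimes E_jT_1E_l.
\]
This consists of two block diagonals, each of norm at most $\pi/L$. The first estimate follows from $2\pi+2<9$.

For the second, let $R_i=J_i^HV_i=E_0R_i$ and $R=\bigoplus R_i$. Then $WV=J(\Omega\otimes I_d)R$ and $V(\Omega\otimes I_k)=JR(\Omega\otimes I_k)$. Both are within $\delta$ of $J(\Omega\otimes R_1)$.
\end{proof}

We use this lemma in two ways. The first concentrates a few vectors, spread over arbitrarily many diagonal blocks, on a bounded number of blocks.

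\begin{lem}\label{star}
Let $X=\bigoplus X_i$ act on $\Hs=\bigoplus\Hs_i$, and let $V\colon\C^k\to\Hs$ be a contraction. There are a unitary $W$ and a map $V'\colon\C^k\to\Hs$, with range in the sum of at most $\tau$ of the spaces $\Hs_i$, such that
\[
\|WXW^H-X\|\leq9\|X\|/L,\qquad\|WV-V'\|\leq2/L.
\]
\end{lem}
\begin{proof}
After scaling we may assume $\|X\|\in\{0,1\}$. Let $V_i$ be the component of $V$ in $\Hs_i$. We leave the blocks with $V_i=0$ unchanged and omit them. Put $a_i=\|V_i\|$ and $\hat V=\bigoplus(V_i/a_i)$. Then $V=\hat V(a\otimes I_k)$ and $\|a\|^2\leq\|V\|_F^2\leq k$.

Group the systems $(X_i,V_i/a_i)$ by type. On each group take a unitary matrix that maps the corresponding part of $a$ to a multiple of a coordinate vector, and let $\Omega$ be the direct sum of these matrices. The vector $\Omega a$ has at most $\tau$ nonzero entries. With $W$ from Lemma \ref{exchange} and $V'=\hat V(\Omega a\otimes I_k)$ we obtain $\|WV-V'\|\leq2\delta\|a\|\leq2/L$.
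\end{proof}

The second use breaks a block tridiagonal matrix into bounded pieces.

\begin{lem}\label{chain}
Let $T$ be block tridiagonal, with diagonal blocks of size at most $b$. Suppose that $\ran T_{j,j+1}+\ran T_{j+1,j}^H$ has dimension at most $k$ for every $j$. Then $\gamma_{4L\tau b}(T)\leq13\|T\|/L$.
\end{lem}
\begin{proof}
Assume $\|T\|=1$. Merge the blocks into $p$ consecutive segments of $L+2$ blocks each, the last possibly shorter, and let $X_s$ be the compression of $T$ to segment $s$. For $s<p$ choose a partial isometry $V_s$ from $\C^k$ onto the subspace in the hypothesis that belongs to the last block of segment $s$. Then
\[
T=\bigoplus_{s\le p}X_s+\sum_{s<p}\bigl(V_sF_s^H+G_sV_s^H\bigr),
\]
where $F_s$ and $G_s$ are contractions with range in the first block of segment $s+1$. The block rows $[F_1,\ldots,F_{p-1}]$ and $[G_1,\ldots,G_{p-1}]$ are contractions too, since their blocks have orthogonal ranges.

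Let $\sigma$ be a permutation of $\{1,\ldots,p-1\}$ that preserves the types of the systems $(X_s,V_s)$. Apply Lemma \ref{exchange} with $\Omega e_s=e_{\sigma(s)}$, and extend $W$ by the identity on the last segment. The space $\Ks_L$ of $(X_s,V_s)$ lies in the last $L+1$ blocks of segment $s$. Hence $WF_s=F_s$ and $WG_s=G_s$ for all $s$, and $WTW^H$ is within $9/L+4\delta\le13/L$ of
\[
T_\sigma=\bigoplus_{s\le p}X_s+\sum_{s<p}\bigl(V_{\sigma(s)}F_s^H+G_sV_{\sigma(s)}^H\bigr).
\]

The matrix $T_\sigma$ splits along the connected components of the graph on $\{1,\ldots,p\}$ with arcs $\sigma(s)\to s+1$. These components are one directed path and some directed cycles. Choose $\sigma$ so that their number is maximal. If a component contained two vertices $u,v<p$ of the same type, exchanging the targets of their outgoing arcs would split it in two. This exchange replaces $\sigma$ with the type preserving permutation $(u\ v)\circ\sigma$, a contradiction. Each component thus has at most $\tau+1$ vertices, and corresponds to a block of size at most $(\tau+1)(L+2)b\leq4L\tau b$.
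\end{proof}

We now bring in the rank structure. Let $P_j$ be the projection onto the first $j$ coordinates of $\C^n$ and $P_j^\perp=I-P_j$. For $A\in\C^{n\times n}$ put
\[
\Ss_j=\ran(P_jAP_j^\perp)+\ran(P_jA^HP_j^\perp),\qquad0\leq j\leq n,
\]
and call $\max_j\dim\Ss_j$ the {\it width} of $A$. Matrices in $\QS(n,r)$ have width at most $2r$, and matrices of width zero are diagonal. For $i\leq j$ we have $P_i\Ss_j\subseteq\Ss_i$. Therefore the numbers
\[
\theta(i,j)=\max\{\|P_ix\|:\ x\in\Ss_j,\ \|x\|\leq1\}
\]
satisfy
\begin{equation}\label{submult}
\theta(i,l)\leq\theta(i,j)\,\theta(j,l),\qquad i\leq j\leq l.
\end{equation}
The next lemma exploits an alternative. On an interval where $\theta$ stays close to one, the width can be lowered. Across many intervals where it drops, the matrix decays.

\begin{lem}\label{peel}
Let $A$ be a contraction of width at most $w$, where $w\geq1$ and $k\geq8wL^3$. There is a partition of $\{1,\ldots,n\}$ into intervals, called cells, and a partition of the cells into consecutive groups, with coordinate subspaces $\Hs_1,\ldots,\Hs_p$, such that:
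\begin{enumerate}
\item[(a)] for every cell $I$, the matrix $A(I,I)$ is within $2/L$ of a matrix of width at most $w-1$;
\item[(b)] there are contractions $V_s\colon\C^k\to\Hs_s$ and a block tridiagonal matrix $M$, with $k\times k$ blocks and $\|M\|\leq3$, for which
\[
\Bigl\|A-\bigoplus_IA(I,I)-VMV^H\Bigr\|\leq2/L,\qquad V=\bigoplus_sV_s.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $\theta_0=(1+L^{-2})^{-1/2}$ and $c_0=0$. While $c_t<n$, let $c_{t+1}$ be the least $j>c_t$ with $\theta(c_t,j)\leq\theta_0$. Such a $j$ exists because $\Ss_n=\{0\}$. The cells are the intervals $\{c_t+1,\ldots,c_{t+1}\}$. Each group consists of $2L^3$ consecutive cells, except that the last may have fewer.

(a) A cell with one element has width zero. Any other cell has the form $I=\{i+1,\ldots,j+1\}$ with $j>i$ and $\theta(i,j)>\theta_0$. Choose $x\in\Ss_j$ such that $y=P_ix$ satisfies $\|y\|=1$ and $\|x-y\|\leq1/L$. For $i\leq l\leq j$ we have $P_lx\in\Ss_l$ and $y^HP_lx=1$. Hence the spaces
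\[
\Ss'_l=\{z\in\Ss_l:\ y^Hz=0\}
\]
have dimension at most $w-1$. They satisfy $P_l\Ss'_m\subseteq\Ss'_l$ for $i\leq l\leq m\leq j$, and $\Ss'_m$ contains
\[
u_m=P_mAe_{m+1}-(y^HAe_{m+1})P_mx,\qquad v_m=P_mA^He_{m+1}-(y^HA^He_{m+1})P_mx.
\]
Define $A'$, indexed by $I$, to have the same diagonal as $A(I,I)$. The part of its column $m+1$ above the diagonal is $P_i^\perp u_m$, and the part of its row $m+1$ to the left of the diagonal is $(P_i^\perp v_m)^H$. The space associated with $A'$ at the cut after index $l$ is spanned by the vectors $P_i^\perp P_lu_m$ and $P_i^\perp P_lv_m$ with $m\geq l$. It lies in $P_i^\perp\Ss'_l$, so $A'$ has width at most $w-1$.

The strictly upper triangular part of $A(I,I)-A'$ has squared Frobenius norm at most
\[
\sum_m|y^HAe_{m+1}|^2\,\|x-y\|^2\leq L^{-2}.
\]
The same bound holds for the strictly lower part, which proves (a).

(b) Let $F=A-\bigoplus_IA(I,I)$, so that $\|F\|\leq2$, and let $\Pi_s$ project onto $\Hs_s$. Suppose $t-s=d+1\geq2$, and let $i$ and $j$ be the last indices of groups $s$ and $t-1$. For a unit vector $z\in\Hs_t$ we have $P_jAz\in\Ss_j$. By \eqref{submult},
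\[
\|\Pi_sAz\|\leq\theta(i,j)\leq\theta_0^{2L^3d}\leq2^{-Ld}.
\]
The same holds for $A^H$. Let $F_1$ be the block tridiagonal part of $F$ with respect to the groups. Summing over the discarded block diagonals gives
\[
\|F-F_1\|\leq2\sum_{d\geq1}2^{-Ld}\leq2/L,\qquad\|F_1\|\leq3.
\]
The rows of $F$ belonging to one cell form a matrix of rank at most $2w$, and likewise for $F^H$. Thus $\ran(\Pi_sF)+\ran(\Pi_sF^H)$ has dimension at most $8wL^3\leq k$. Let $V_s$ be a partial isometry from $\C^k$ onto this space. Then $M=V^HF_1V$ is block tridiagonal, $\|M\|\le3$, and $VMV^H=F_1$.
\end{proof}

The three operations combine into the following recursion.

\bigskip
\noindent\fbox{\parbox{0.95\textwidth}{\small
{\bf Procedure Block\_Splitting}\\
{\bf Input}: $A$ of width at most $w$.\\[2pt]
1. If $w=0$, return $A$.\\
2. Form the cells and groups, and lower the width in each cell (Lemma \ref{peel}).\\
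3. Apply {\bf Block\_Splitting}, with width $w-1$, to each cell.\\
4. In each group, concentrate the coupling on at most $\tau$ of the resulting blocks (Lemma \ref{star}).\\
5. Split the block tridiagonal matrix formed by these blocks (Lemma \ref{chain}).
}}
\bigskip

\begin{thm}\label{upper}
For all integers $n,r\geq1$ and $b\geq3$, and every $A\in\QS(n,r)$, there are a unitary $Q$ and a block diagonal $B$, with blocks of size at most $b$, such that
\[
\|Q^HAQ-B\|\leq\frac{402\,r}{\log\log b}\,\|A\|.
\]
\end{thm}
\begin{proof}
Put $\varepsilon=402r/\log\log b$. If $\varepsilon\geq1$, take $B=0$. Otherwise set $L=\lceil200r/\varepsilon\rceil$ and $k=16rL^3$, define $\tau$ by \eqref{tau}, and let $b_w=(4L\tau^2)^w$. We prove by induction on $w\leq2r$ that every matrix $A$ of width at most $w$ satisfies
\begin{equation}\label{ind}
\gamma_{b_w}(A)\leq\frac{100w}{L}\|A\|.
\end{equation}
This is clear for $w=0$. Let $w\geq1$, $\|A\|=1$ and $\eta=100(w-1)/L\leq1$.

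Apply Lemma \ref{peel}. By part (a) and the induction hypothesis, each $A(I,I)$ is within $2/L+\eta(1+2/L)\leq\eta+4/L$ of a $b_{w-1}$-split matrix. Let $X$ be the direct sum of these matrices. Then $\|X\|\leq3$ and, by part (b),
\[
\|A-X-VMV^H\|\leq\eta+6/L.
\]

In each group $\Hs_s$ apply Lemma \ref{star} to $V_s$ and to the decomposition of $X$ into blocks of size at most $b_{w-1}$. We obtain $W_s$ and $V'_s$, where $\ran V'_s$ lies in a sum $\mathcal C_s$ of at most $\tau$ blocks. Put $W=\bigoplus W_s$, $V'=\bigoplus V'_s$ and $Y=X+V'MV'^H$. Then
\[
\|WAW^H-Y\|\leq\eta+\frac6L+\frac{27}L+3\cdot\frac2L\Bigl(2+\frac2L\Bigr)\leq\eta+\frac{48}L,
\]
and in particular $\|Y\|\leq3$.

The blocks of $X$ outside the spaces $\mathcal C_s$ are direct summands of $Y$. On $\bigoplus_s\mathcal C_s$ the operator $Y$ is block tridiagonal, with diagonal blocks of size at most $\tau b_{w-1}$. Both $Y_{s,s+1}$ and $Y_{s+1,s}^H$ have range in $\ran V'_s$, which has dimension at most $k$. Lemma \ref{chain} gives $\gamma_{b_w}(Y)\leq39/L$. Thus $\gamma_{b_w}(A)\leq\eta+87/L$, proving \eqref{ind}.

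For $w=2r$ the relative error is at most $\varepsilon$. It remains to bound the block size. Since $L\geq200r$, we have $k\leq L^4$ and
\[
\log b_{2r}\leq82\,r\,k^24^L\log(5kL)\leq L^{10}4^L\leq e^{2L}.
\]
As $2L\leq402r/\varepsilon=\log\log b$, we conclude that $b_{2r}\leq b$.
\end{proof}

Note that the same $\tau$ serves at all stages, although the blocks grow, because a type records only $L$ Lanczos steps. This is why the block size is doubly exponential, rather than a tower whose height grows with $r$.

\begin{corollary}\label{list}
For every $r\geq1$ and $0<\varepsilon\leq1$ there is a finite list of upper triangular matrices $R_1,\ldots,R_N$ with the following property. For every $n$ and every contraction $A\in\QS(n,r)$, some $A+E$ with $\|E\|\leq\varepsilon$ has a Schur form which is a direct sum of copies of $R_1,\ldots,R_N$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{upper} with $b=\lceil\exp\exp(804r/\varepsilon)\rceil$ and bring each block to Schur form. The resulting triangular blocks have size at most $b$ and norm at most $2$. Replace each of them with a nearest element of a fixed finite $\varepsilon/2$-net for such matrices.
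\end{proof}

Up to an error $\varepsilon$, the unitary similarity class of $A$ is therefore described by $N$ multiplicities. For fixed $r$ and $\varepsilon$ this takes $O(\log n)$ bits.

\section{Optimality of the error bound}

We now show that the double logarithm cannot be improved. The example is a weighted shift on a tree shaped like a comb. Each vertex of the comb carries a different label, which can be read by a polynomial of degree $O(\ell)$ in $A$ and $A^H$. The number of available labels is doubly exponential in $\ell$, and the labels survive a perturbation of size $c/\ell$. Any nearby band matrix must then accommodate the whole comb.

\begin{thm}\label{lower}
There are absolute constants $c,C>0$ such that, for all integers $b\geq16$ and $n\geq C(b\log b)^2$, some real $A\in\QS(n,2)$ with $\|A\|=1$ satisfies
\[
\beta_b(A)\geq\frac{c}{\log\log b}.
\]
\end{thm}
\begin{proof}
Put
\[
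\ell=\lceil\log_2\log b\rceil+8,\qquad m=200(\ell+2)b,\qquad q=24m+1.
\]
Then $\ell\leq11\log\log b$ and $q^2\leq b^{32}\leq\exp(2^\ell/8)$.

{\it Labels.} A label is a function $f\colon\{0,1\}^\ell\to\{0,1\}$. Let $\alpha(f,f')$ be the fraction of points at which two labels agree. By Hoeffding's inequality, for a given $f$ the labels $f'$ with $\alpha(f,f')>3/4$ form a fraction at most $\exp(-2^\ell/8)$ of all labels. A greedy choice therefore gives labels $f_g$, indexed by $g\in\{1,\ldots,q\}^2$, with $\alpha(f_g,f_{g'})\leq3/4$ for $g\neq g'$.

{\it The matrix.} We define a directed forest with weighted arcs and let $A(u,v)$ be the weight of the arc $v\to u$. Each index $g=(i,j)$ is a vertex, called a hub. There are arcs of weight $1/2$ from $(i,j)$ to $(i,j+1)$ for $j<q$, and from $(i,1)$ to $(i+1,1)$ for $i<q$.

For each hub $g$ and each $x\in\{0,1\}^\ell$ add a directed path with $\ell+1$ arcs, called a leg. Its $t$th arc has weight $\sqrt{(1+y_t)/3}$, where $y=(x,f_g(x))$. Join $g$ to the first vertex of the leg by an arc of weight $2^{-(\ell+1)/2}$. Attach one further leaf to $g$, with a nonnegative weight chosen so that $\|Ae_g\|=1$. So far there are $q^2(2+2^\ell(\ell+2))=O((b\log b)^2)$ vertices. Add isolated vertices to reach $n$.

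Order the hubs by decreasing $i$ and, for equal $i$, by increasing $j$. After each hub list its extra leaf and then its legs, each from beginning to end. Put the isolated vertices last. An arc crossing a given cut forwards starts either at the last hub before the cut or at the last vertex before the cut. The only backward arcs are $(i,1)\to(i+1,1)$, and at most one of them crosses the cut. Hence $A\in\QS(n,2)$.

Every vertex has at most one incoming arc, so $A^HA$ is diagonal. Its entries belong to $\{0,\frac13,\frac23,1\}$, and $\|A\|=1$.

{\it Reading the labels.} Say that $v$ has colour $a\in\{0,1,2\}$ if $\|Ae_v\|^2=(1+a)/3$. The vertices of colour $2$ are exactly the hubs. Let $p_a$ be the polynomial of degree at most two which equals $((1+a)/3)^{-1/2}$ at $(1+a)/3$ and vanishes at the other two points of $\{\frac13,\frac23,1\}$. For any $B\in\C^{n\times n}$ and $y\in\{0,1\}^{\ell+1}$ define
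\[
S_a(B)=B\,p_a(B^HB),\qquad R_y(B)=S_{y_{\ell+1}}(B)\cdots S_{y_1}(B)S_2(B),
\]
\[
T_g(B)=2\sum_{x\in\{0,1\}^\ell}R_{(x,f_g(x))}(B)^HR_{(x,f_g(x))}(B).
\]
The matrix $S_a(A)$ maps $e_v$ to $Ae_v/\|Ae_v\|$ if $v$ has colour $a$, and to zero otherwise. Thus $R_y(A)e_v=0$ unless $v$ is a hub and $y=(x,f_v(x))$ for some $x$. In that case it is $2^{-(\ell+1)/2}$ times the coordinate vector at the end of the corresponding leg. It follows that
\begin{equation}\label{test}
T_g(A)=\sum_{g'}\alpha(f_g,f_{g'})\,e_{g'}e_{g'}^H,\qquad
\|T_g(A)^{20}-e_ge_g^H\|\leq(3/4)^{20}<\frac1{200}.
\end{equation}

{\it Stability.} Let $\|B-A\|\leq\varepsilon\leq1$, and let $S(B)$ be the block column formed by $S_0(B)$ and $S_1(B)$. The matrices $S(A)$ and $S_2(A)$ are contractions. Since the polynomials $p_a$ are fixed, $S(B)$ and $S_2(B)$ differ from them by at most $C_0\varepsilon$, with $C_0$ absolute. Up to the order of its blocks, the block column of all the $R_y(B)$ is
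\[
R(B)=(I_{2^\ell}\otimes S(B))\cdots(I_2\otimes S(B))\,S(B)\,S_2(B),
\]
a product of $\ell+2$ factors. Moreover $T_g(B)=2R(B)^H\Pi_gR(B)$ for a coordinate projection $\Pi_g$ independent of $B$. Therefore
\[
\|T_g(B)-T_g(A)\|\leq2\bigl((1+C_0\varepsilon)^{2\ell+4}-1\bigr).
\]
Take $\varepsilon=c_1/\ell$, where $0<c_1\leq1/4$ is a sufficiently small absolute constant. Since $\|T_g(A)\|=1$, this estimate and \eqref{test} give
\begin{equation}\label{robust}
\|T_g(B)^{20}-e_ge_g^H\|\leq\frac1{100}\qquad\mbox{for every hub }g.
\end{equation}

{\it Counting.} Suppose that $\|B-A\|\le c_1/\ell$ and that $Q^HBQ$ has bandwidth $b$ for some unitary $Q$. The polynomial $T_g(B)^{20}$ has degree at most $200(\ell+2)$ in $B$ and $B^H$, so $Q^HT_g(B)^{20}Q$ has bandwidth $m$. Put $u_g=Q^He_g$, and choose an index $\mu_g$ such that $u_g(1:\mu_g)$ and $u_g(\mu_g:n)$ both have squared norm at least $1/2$. By \eqref{robust},
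\[
\|u_g(1:\mu_g)\|\,\|u_g(\mu_g+m+1:n)\|\leq\frac1{100},
\]
and similarly on the other side of $\mu_g$. Hence the restriction $\tilde u_g$ of $u_g$ to the window $[\mu_g-m,\mu_g+m]$ satisfies $\|u_g-\tilde u_g\|\leq1/50$.

If $g\to g'$ is an arc between hubs, then $u_{g'}^HQ^HAQu_g=1/2$, and so
\[
|\tilde u_{g'}^HQ^HBQ\tilde u_g|\geq\frac12-\frac2{50}-\frac14>0.
\]
This forces $|\mu_g-\mu_{g'}|\leq2m+b\leq3m$. Every hub is at most $2q-2$ arcs away from $(1,1)$. All the windows therefore lie in one interval with at most $12qm$ indices. If $P$ is the coordinate projection onto this interval, the orthonormality of the vectors $u_g$ gives
\[
\frac{q^2}2\leq\sum_g\|Pu_g\|^2\leq\operatorname{rank}P\leq12qm.
\]
This contradicts $q=24m+1$. Thus $\beta_b(A)\geq c_1/\ell\geq c_1/(11\log\log b)$.
\end{proof}

Theorems \ref{upper} and \ref{lower} together prove \eqref{main}.

\section{Conclusion and future work}

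For quasiseparable matrices of fixed order, exact unitary reduction requires bandwidth of order $n/\log n$ in the generic case. Approximate reduction is possible with blocks of size independent of $n$. For fixed $r\geq2$ its worst-case error is of order $1/\log\log b$, for band and block diagonal shapes alike. The construction is not a practical eigensolver, and Theorem \ref{lower} shows that no unitary reduction to band shape can avoid its doubly exponential growth on the whole class. The narrow Jacobi and CMV-like shapes depend on the algebraic relation between $A$ and $A^H$, and rank structure cannot replace it.

Several questions remain open. We do not know the correct dependence on $r$ in \eqref{main}, and the lower bound there is proved only for $r\geq2$. The induction uses the linear order of the indices, so it does not give a size-independent bound for hierarchically semiseparable matrices of bounded rank. Finally, the matrix of Theorem \ref{lower} has fewer than $n$ nonzero entries, although it is far from every narrow band. Wavelet bases are known to produce sparse patterns which are not banded \cite{BCR}, and it would be interesting to know whether every quasiseparable matrix of fixed order is exactly unitarily similar to a matrix with $O(n)$ nonzero entries.

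\begin{thebibliography}{99}
\bibitem{Berg} I. D. Berg, On approximation of normal operators by weighted shifts, {\it Michigan Math. J.} 21 (1975), 377--383.
\bibitem{BDG} R. Bevilacqua, G. M. Del Corso and L. Gemignani, Compression of unitary rank--structured matrices to CMV-like shape with an application to polynomial rootfinding, arXiv:1307.2186.
\bibitem{BDG2} R. Bevilacqua, G. M. Del Corso and L. Gemignani, Block tridiagonal reduction of perturbed normal and rank structured matrices, arXiv:1306.5607.
\bibitem{BCR} G. Beylkin, R. Coifman and V. Rokhlin, Fast wavelet transforms and numerical algorithms I, {\it Comm. Pure Appl. Math.} 44 (1991), 141--183.
\bibitem{BPTW} J. B\"ottcher, K. P. Pruessmann, A. Taraz and A. W\"urfl, Bandwidth, expansion, treewidth, separators and universality for bounded-degree graphs, {\it European J. Combin.} 31 (2010), 1217--1227.
\bibitem{Br1} N. P. Brown, Herrero's approximation problem for quasidiagonal operators, {\it J. Funct. Anal.} 186 (2001), 360--365.
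\bibitem{Br2} N. P. Brown, Quasidiagonality and the finite section method, arXiv:math/0312316.
\bibitem{BE} A. Bunse-Gerstner and L. Elsner, Schur parameter pencils for the solution of the unitary eigenproblem, {\it Linear Algebra Appl.} 154--156 (1991), 741--778.
\bibitem{CMV} M. J. Cantero, L. Moral and L. Vel\'azquez, Five-diagonal matrices and zeros of orthogonal polynomials on the unit circle, {\it Linear Algebra Appl.} 362 (2003), 29--56.
\bibitem{EG} Y. Eidelman and I. Gohberg, On a new class of structured matrices, {\it Integral Equations Operator Theory} 34 (1999), 293--324.
\bibitem{EI} L. Elsner and Kh. D. Ikramov, On a condensed form for normal matrices under finite sequences of elementary unitary similarities, {\it Linear Algebra Appl.} 254 (1997), 79--98.
\bibitem{GR} L. Gemignani and L. Robol, Fast Hessenberg reduction of some rank structured matrices, arXiv:1612.04196.
\bibitem{HS} D. A. Herrero and S. J. Szarek, How well can an $n\times n$ matrix be approximated by reducible ones?, {\it Duke Math. J.} 53 (1986), 233--248.
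\bibitem{IE} Kh. D. Ikramov and L. Elsner, On matrices that admit unitary reduction to band form, {\it Mat. Zametki} 64 (1998), 871--880.
\bibitem{KS} I. Klep and \v S. \v Spenko, Sweeping words and the length of a generic vector subspace of $M_n(F)$, {\it J. Combin. Theory Ser. A} 143 (2016), 56--65.
\bibitem{Lem} A. Lempel, $m$-ary closed sequences, {\it J. Combin. Theory Ser. A} 10 (1971), 253--258.
\bibitem{PPW} S. Patnaik, S. Petrovic and G. Weiss, Universal block tridiagonalization in $B(H)$ and beyond, arXiv:1905.00823.
\end{thebibliography}

\end{document}
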